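# Optimal Uniform Rates for Quantile Partial Correlation Screening with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the uniform error of sample quantile partial correlations (QPC) computed from a geometrically $\beta$-mixing time series. With $n$ observations, $p$ predictors and conditioning sets of size $r$, the bound of Chen and Lee (2022, 2024) gives the rate $\sqrt r(\log p/n)^{1/4}$. Under the conditions used in their proof, we obtain $\sqrt{\log(2r)\log p/n}+\sqrt r(r+\log p)(\log n)^3/n$. The first term is minimax optimal, and its factor $\sqrt{\log(2r)}$ is the exact price of serial dependence. For jointly mixing sub-Gaussian predictors, the rate becomes $\sqrt{\log p/n}+(r+\log p)(\log n)^6/n$. This is sharp apart from the logarithms in the second term, and it lets both $r$ and $\log p$ grow almost linearly in $n$. The bounds extend to conditioning sets chosen from the data.

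Keywords: variable screening; quantile partial correlation; $\beta$-mixing; minimax rate.

## 1 Introduction

Growth-at-risk forecasts are conditional quantiles of future output growth (Adrian, Boyarchenko, and Giannone, 2019). The data are serially dependent and often contain more candidate predictors than observations, so the predictors are screened first. The uniform error of the screening statistic determines how weak a signal can survive this step.

Li, Li, and Tsai (2015) introduce the quantile partial correlation (QPC), and Ma, Li, and Tsai (2017) use it for screening. Suppose each of $p$ predictors is adjusted for at most $r$ others. For i.i.d. data, the bound stated by Ma, Li, and Tsai corresponds to the uniform rate $r\sqrt{\log p/n}$. Chen and Lee (2022) report errors in its proof and treat $\beta$-mixing data. Their main theorem, like its revision in Chen and Lee (2024), gives the rate $\sqrt r(\log p/n)^{1/4}$ for $\log p\lesssim\sqrt n$. This is the best bound for dependent data known to us. Adrian, Chen, Dovì, and Lee (2025) pursue the method further for growth-at-risk.

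In related work, Honda and Lin (2021) stress that forward procedures need bounds that are uniform over submodels, and Kuchibhotla et al. (2018) prove such bounds for least squares. Standard Bahadur representations with $r$ regressors, such as that of Belloni et al. (2019), assume independence and leave a remainder of order at least $(r/n)^{3/4}$.

This paper makes three contributions.

1. Under the conditions used by Chen and Lee, the leading term is reduced to $\sqrt{\log(2r)\log p/n}$ and the restriction $\log p\lesssim\sqrt n$ is removed.
2. For jointly mixing sub-Gaussian predictors, the conditioning set costs only $r/n$ up to logarithms. This is below the Bahadur order, and it holds simultaneously for exponentially many statistics.
3. Lower bounds show that both leading terms are minimax optimal and that the sample QPC cannot avoid the term $r/n$.

Several ingredients are borrowed. The density-weighted projection is the orthogonalization of Belloni, Chernozhukov, and Kato (2019). Convolution smoothing (Fernandes, Guerre, and Horta, 2021) is used as a proof device. Stability through strong convexity follows Bousquet and Elisseeff (2002) and, for mixing data, Mohri and Rostamizadeh (2010). Extending a Lipschitz function from a likely set follows Combes (2015). Lemma 4 adapts the Cantor-set argument of Merlevède, Peligrad, and Rio (2009) from sums to nonlinear statistics; Dedecker and Gouëzel (2015) give a related inequality for Markov chains.

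Section 2 defines the statistic, Section 3 develops the theory, and Section 4 concludes. The appendix proves the lemmas and the lower bounds.

Throughout, $\tau\in(0,1)$ is fixed, $\psi(s)=\tau-1(s<0)$, $\rho_\tau(s)=s\psi(s)$ and $\ell=\log n$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_t$ is the $L^t$ norm of a random variable. Constants $c,C$, including those in $O(\cdot)$, depend only on $\tau$ and the constants $K,c_0$ below. We assume that $n$ exceeds a constant of the same kind.

## 2 Model and QPC screening approach

We observe $\{Y_{i+1},X_i\}_{i=1}^n$ with $X_i\in\mathbb R^p$. For a pair $(j,S)$ with $j\notin S$, let $\pi^0$ minimize $E[\rho_\tau(Y_{i+1}-X_{i,S}^T\pi)-\rho_\tau(Y_{i+1})]$, and let $\theta^0$ minimize $E(X_{i,j}-X_{i,S}^T\theta)^2$. Put

$$\varepsilon_i=Y_{i+1}-X_{i,S}^T\pi^0,\qquad e_i=X_{i,j}-X_{i,S}^T\theta^0,\qquad \phi=E[\psi(\varepsilon_i)e_i],\qquad \sigma^2=Ee_i^2 .$$

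An intercept may be one of the coordinates in $S$. Let $\hat\pi$ and $\hat\theta$ be any measurable sample minimizers, and put

$$\hat\phi=\frac1n\sum_{i=1}^n\psi(Y_{i+1}-X_{i,S}^T\hat\pi)(X_{i,j}-X_{i,S}^T\hat\theta),\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n(X_{i,j}-X_{i,S}^T\hat\theta)^2 .$$

The population and sample QPC are

$$\mathrm{qpc}(j,S)=\frac{\phi}{\sqrt{\tau(1-\tau)\sigma^2}},\qquad \widehat{\mathrm{qpc}}(j,S)=\frac{\hat\phi}{\sqrt{\tau(1-\tau)\hat\sigma^2}} .$$

No quantile regression is assumed to be correctly specified.

Let $\mathcal A$ be a nonrandom family of $N$ pairs with $|S|\le r$, where $r\ge1$. Our object is

$$D_n=\max_{(j,S)\in\mathcal A}\left|\widehat{\mathrm{qpc}}(j,S)-\mathrm{qpc}(j,S)\right|,$$

with $D_n=\infty$ if some $\hat\sigma$ vanishes. Chen and Lee take one set $S_j$ for each $j$, so $N=p$.

The forward algorithm repeatedly adds to its current set $S$ the predictor with the largest $|\widehat{\mathrm{qpc}}(j,S)|$. Its conditioning sets are random. To cover them, we take all pairs with $|S|\le r$, so that $\log N\le 2r\{1+\log(p/r)\}$.

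## 3 Theory of QPC

### 3.1 The existing bound

**Theorem** (Theorem 1 in Chen and Lee, 2022). *Let $N=p$, $0<\kappa<1/4$ and $r=Cn^\gamma$ with $0\le\gamma<2\kappa$. Under their assumptions 3.1–3.4,*

$$\Pr(D_n\ge Cr^{1/2}n^{-\kappa})\le Cp\left(e^{-cn/r}+re^{-cn/r^2}+re^{-cn^{1-2\kappa}/r}+e^{-cn^{1-4\kappa}}+n^{1/2}e^{-cn^{1/2}}\right).$$

*Remark 1.* The 2024 version keeps the last three terms. Both versions therefore need $\log p\lesssim\min(n^{1-4\kappa},n^{1/2})$, which gives the rate quoted in the introduction.

### 3.2 Theoretical properties under mixing processes

Write $V_i=(X_{i,j},X_{i,S}^T)^T$. Each condition below is imposed on every pair in $\mathcal A$, with common constants $K\ge1$ and $c_0>0$. The coefficient $\beta(k)$ is the total variation distance between the joint law of the past and the future at lag $k$ and the product of their laws.

**Assumption 3.1.** *The sequence $\{Y_{i+1},V_i\}$ is strictly stationary, with $\beta(k)\le e^{-c_0k}$.*

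**Assumption 3.2.** *The eigenvalues of $EV_iV_i^T$ lie in $[1/K,K]$.*

**Assumption 3.3.** *Given $V_i$, the error $\varepsilon_i$ has a density $f(\cdot\mid V_i)\le K$. With $f_0=f(0\mid V_i)$, we have $|f(s\mid V_i)-f_0|\le K|s|$. The matrix $J=E[f_0X_{i,S}X_{i,S}^T]$ satisfies $\lambda_{\min}(J)\ge1/K$.*

**Assumption 3.4.** *Every coordinate of $V_i$, and also $X_{i,S}^T\theta^0$, is bounded by $K$ in absolute value.*

**Assumption 3.5.** *For all unit vectors $u$, $E\exp\{(V_i^Tu)^2/K^2\}\le2$. Moreover, assumption 3.1 holds for the whole process $\{Y_{i+1},X_i\}$.*

*Remark 2.* Assumptions 3.1–3.4 follow from the conditions used in the proof of Chen and Lee. They state mixing coordinate by coordinate, but apply it to functions of $(Y_{i+1},V_i)$. They also use $\sigma^2\ge c$, which together with their other conditions gives assumption 3.2. We do not need their bounds on $X_{i,S}^T\pi^0$ and on sample cross moments, or a pointwise lower bound on the density. Assumption 3.5 is an alternative to assumption 3.4.

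Fix $t\ge1$ and set

$$\mu=\frac{(r+t)\ell^3}{n},\qquad \eta=\ell^2\mu,\qquad q=\lceil4\ell/c_0\rceil ,$$

so that $\beta(q)\le n^{-4}$. We consider two cases.

- *Bounded case:* assumptions 3.1–3.4 hold, and $r(r+t)\ell^3\le cn$ for a small constant $c$.
- *Sub-Gaussian case:* assumptions 3.2, 3.3 and 3.5 hold, and $(r+t)\ell^6\le n$.

The lemmas concern one pair. Write $X$ for $X_{i,S}$, $W$ for $X_{i,j}$, and $Z_i=(\varepsilon_i,V_i)$. Let $P_n$ and $P$ denote integration against the empirical and marginal laws of $Z_i$. The first-order conditions give $P\psi(\varepsilon)X=0$ and $PeX=0$. Define

$$\theta^*=J^{-1}Pf_0XW,\qquad u_*=(1,-\theta^{*T})^T,\qquad U=V^Tu_*,$$

so that $Pf_0UX=0$. Both $\|\theta^0\|$ and $\|\theta^*\|$ are at most $C$. Let $\mathcal U$ be a ball about the origin of constant radius $K_1\ge K$ that contains $u_*$ and $(1,-\theta^{0T})^T$.

Let $[x]$ denote $x$ truncated to $[-B,B]$. In the bounded case, $B=KK_1\sqrt{r+1}$, so truncation does not affect $V^Tu$ for $u\in\mathcal U$. In the sub-Gaussian case, $B=C_B\sqrt\ell$ for a large constant $C_B$. In both cases, $P(V^Tu)^21(|V^Tu|>B)\le n^{-2}$ on $\mathcal U$, and $B^2\mu$ may be assumed smaller than any given constant.

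We use Theorem 2 of Merlevède, Peligrad, and Rio (2009) in the following form. Let $|g|\le b$ and $v^2=\sum_{k\in\mathbb Z}|\mathrm{cov}(g(Z_0),g(Z_k))|$. For any fixed $\Gamma\subset\{1,\dots,n\}$ and $x\ge1$,

$$\Pr\Big(\Big|\sum_{i\in\Gamma}\{g(Z_i)-Pg\}\Big|>C(v\sqrt{nx}+b\ell^2x)\Big)\le2e^{-x}.\tag{1}$$

The covariance at lag $k\ge1$ is at most $\min\{Pg^2,4b^2\beta(k)\}$ in absolute value. By the inequality of Davydov (1968), it is also at most $C\{\beta(k)Pg^4\}^{1/2}$. Hence

$$v^2\le C(\ell Pg^2+b^2n^{-2}),\qquad v^2\le C(Pg^4)^{1/2},\qquad v^2\le C\log(2b)\ \text{ if }Pg^2\le C,\ b\ge1.\tag{2}$$

Let $\mathcal G$ be the class of products $g=w\zeta$, where

$$w\in\{1,\ \psi(\varepsilon-X^T\Delta),\ \psi(\varepsilon-X^T\Delta)-\psi(\varepsilon-X^T\Delta'),\ 1(|\varepsilon-X^T\Delta|\le s)\},$$

$$\zeta\in\{[V^Tu],\ |[V^Tu]|,\ [V^Tu]^2,\ [e][V^Tu]\},$$

with $s\in\{0,\eta\}$, $\|\Delta\|,\|\Delta'\|\le1$ and $u\in\mathcal U$. Set $b_g=B$ for the first two forms of $\zeta$ and $b_g=B^2$ for the third. For the fourth, set $b_g=B$ in the bounded case and $b_g=B^2$ otherwise. Then $|g|\le Cb_g$.

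**Lemma 1.** *In either case, let $G$ be the set of sample paths on which, for a suitable $C$,*

$$P_n(V^Tu)^21(|V^Tu|>B)\le C\mu\quad\text{for all }u\in\mathcal U,\tag{3}$$

$$|(P_n-P)g|\le C\big(\sqrt{\mu Pg^2}+b_g\mu\big)\quad\text{for all }g\in\mathcal G.\tag{4}$$

*There is an event $\Omega_0$, common to all pairs, with $\Pr(G^c\cap\Omega_0)\le n^{-3}e^{-t}$. It has probability one in the bounded case and at least $1-n^{-3}$ in the sub-Gaussian case.*

Put $\hat\Delta=\hat\pi-\pi^0$ and

$$g_{\Delta,u}=\{\psi(\varepsilon-X^T\Delta)-\psi(\varepsilon)\}[V^Tu],\qquad R_n=P_ng_{\hat\Delta,u_*}.$$

**Lemma 2.** *In either case, there is a constant $C_0$ such that, on $G$,*

$$\|\hat\Delta\|\le h:=C_0\sqrt\mu,\qquad\|P_n\psi(\varepsilon-X^T\hat\Delta)X\|\le CB\mu,$$

$$\hat\phi-\phi=(P_n-P)\psi(\varepsilon)[U]+R_n+O(B\mu),\qquad\hat\sigma^2-\sigma^2=(P_n-P)[e]^2+O(\mu).$$

The main difficulty is the remainder $R_n$. In the bounded case, we control it through the moments of $\hat\Delta$ in fixed directions.

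**Lemma 3.** *In the bounded case, let $\delta=\sqrt{t\log(2r)/n}+B\mu$. Then $\Pr(G\cap\{|R_n|>C\delta\})\le e^{-t}$.*

In the sub-Gaussian case, we show that $R_n$ changes little when part of the sample is altered. The next lemma turns this into a tail bound.

**Lemma 4.** *Let assumption 3.1 hold, and let $0\le\omega\le b$ be a measurable function. Suppose that $F$ is measurable and, for all paths $z,z'$,*

$$|F(z)-F(z')|\le d_\omega(z,z'):=\sum_{i=1}^n\{\omega(z_i)+\omega(z_i')\}1(z_i\ne z_i').$$

*Then, for $t\ge1$,*

$$\Pr\left(|F-EF|>C\big\{\ell\sqrt{b\,(P\omega)\,nt}+b\ell^2t\big\}\right)\le4e^{-t}.$$

**Lemma 5.** *In the sub-Gaussian case, $\Pr(G\cap\{|R_n|>C(\sqrt{t/n}+\ell^3\mu)\})\le4e^{-t}$.*

These lemmas give the two main results.

**Theorem 1.** *Let assumptions 3.1–3.4 hold. For every $t\ge1$ with $r(r+t)\ell^3\le cn$,*

$$\Pr\left(D_n>C\left\{\sqrt{\frac{t\log(2r)}{n}}+\frac{\sqrt r\,(r+t)\ell^3}{n}\right\}\right)\le CNe^{-t}.$$

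*For independent observations, $\log(2r)$ can be replaced by $1$.*

*Proof.* Fix a pair. By (1) and (2), outside an event of probability $4e^{-t}$,

$$|(P_n-P)\psi(\varepsilon)[U]|\le C\delta,\qquad|(P_n-P)[e]^2|\le C(\sqrt{t/n}+\mu).$$

By lemmas 1–3, with probability at least $1-Ce^{-t}$ we have $|\hat\phi-\phi|\le C\delta$ and $|\hat\sigma^2-\sigma^2|\le C(\sqrt{t/n}+\mu)$. The last quantity is at most $C\sqrt\mu\le\sigma^2/2$. Since $\sigma^2\ge1/K$ and $|\phi|\le C$, the error of the sample QPC is at most $C\delta$. Now sum the failure probabilities over $\mathcal A$.

The factor $\log(2r)$ enters only through the last bound in (2). Under independence, that bound can be replaced by $v^2\le Pg^2$. ∎

**Theorem 2.** *Let assumptions 3.2, 3.3 and 3.5 hold. For every $t\ge1$ with $(r+t)\ell^6\le n$,*

$$\Pr\left(D_n>C\left\{\sqrt{\frac tn}+\frac{(r+t)\ell^6}{n}\right\}\right)\le CNe^{-t}+n^{-3}.$$

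*Proof.* The functions $\psi(\varepsilon)[U]$ and $[e]^2$ are bounded by $C\ell$ and have bounded fourth moments. By (1) and (2), their centered averages are $O(\sqrt{t/n}+\mu)$ outside an event of probability $4e^{-t}$. Argue as in theorem 1 on $\Omega_0$, with lemma 5 in place of lemma 3. The probability of $\Omega_0^c$ is counted only once. ∎

*Remark 3.* In the range of Chen and Lee, take $t=n^{1-2\kappa}$ in theorem 1. Their deviation $Cr^{1/2}n^{-\kappa}$ is then exceeded with probability at most $Cp\exp(-n^{1-2\kappa})$. Taking instead $t=n^{1-4\kappa}$ reduces the deviation from $n^{\gamma/2-\kappa}$ to the order $n^{-2\kappa}\sqrt\ell+n^{3\gamma/2-1}\ell^3$. This gains a power of $n$ for every admissible $(\kappa,\gamma)$.

*Remark 4.* The condition $rt\lesssim n$ in theorem 1 cannot be dropped. Let $r+1$ be a power of two. Let the $V_i$ be i.i.d. uniformly chosen rows of a Hadamard matrix, each multiplied by a random sign. A given row is absent from the sample with probability at least $e^{-n/r}$. All $V_i$ are then orthogonal to it, so $\hat\sigma=0$. With $N\ge e^{n/r}$ independent blocks of this kind, $\Pr(D_n=\infty)\ge1/2$.

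For screening, let $\delta_n$ be the deviation level in theorem 1 or 2 at $t=\log(Nn)$. Let $\hat S_j$ be any sets, possibly chosen from the data, with $(j,\hat S_j)\in\mathcal A$. Define $\hat M=\{j:|\widehat{\mathrm{qpc}}(j,\hat S_j)|\ge2\delta_n\}$.

**Theorem 3.** *Under the conditions of the corresponding theorem, with probability at least $1-C/n$,*

$$\{j:|\mathrm{qpc}(j,\hat S_j)|\ge3\delta_n\}\subset\hat M\subset\{j:|\mathrm{qpc}(j,\hat S_j)|\ge\delta_n\}.$$

*If $\mathcal A$ contains all pairs with $|S|\le r$, then on the same event each of the first $r+1$ forward steps selects a predictor whose absolute population QPC is within $2\delta_n$ of the largest available.*

*Proof.* Both claims follow from the triangle inequality on $\{D_n\le\delta_n\}$. ∎

### 3.3 Lower bounds

Say that a level $d$ is *unattainable* over a set of laws if every estimator of $(\mathrm{qpc}(j,S))_{(j,S)\in\mathcal A}$ has maximal error at least $d$, with probability at least $1/2$, under one of those laws.

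**Theorem 4.** *Let $\tau=1/2$ and $N\ge16$. The laws below satisfy the stated assumptions with $c_0=1$ and an absolute constant $K$.*

*(a) If $r\ge4$ and $r\log r\log N\le n$, there is a family of $N$ pairs for which $c\sqrt{\log r\log N/n}$ is unattainable under assumptions 3.1–3.4.*

*(b) If $\log N\le n$, there is a family of $N$ pairs for which $c\sqrt{\log N/n}$ is unattainable under assumptions 3.2, 3.3 and 3.5. For the family of all pairs with $|S|\le r$, the level $c\sqrt{r\log(p/r)/n}$ is unattainable when $p\ge Cr$ and $r\log(p/r)\le n$.*

*(c) If $r\le cn$, there is a law satisfying assumptions 3.2, 3.3 and 3.5 for which $\Pr(D_n\ge r/(2n))\ge1/4$, even with a single pair.*

*Remark 5.* By part (a), the sample QPC attains the minimax rate $\sqrt{\log r\log N/n}$ under assumptions 3.1–3.4 whenever $r\ge4$ and $r(r+\log N)^2\ell^6\le n\log N$. For independent data, theorem 1 gives $\sqrt{\log N/n}$ in this range. Serial dependence therefore changes the optimal rate.

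Parts (b) and (c) show that theorem 2 is sharp apart from the factor $\ell^6$. Part (c) concerns the sample QPC as defined, including its convention $\psi(0)=\tau$. It is not a bound for all estimators.

## 4 Conclusion

Under geometric $\beta$-mixing, the sample QPC attains the minimax uniform rate over a wide range of dimensions. With bounded coordinates, dependence multiplies the leading term by $\sqrt{\log(2r)}$. With jointly mixing sub-Gaussian predictors this factor disappears, and the conditioning set costs $r/n$ up to logarithms. We have not determined whether the factor $\sqrt r$ in the second term of theorem 1 is necessary, and the powers of $\log n$ are not optimized.

## A Proofs

The suprema and infima below are taken over Borel families and are universally measurable, which suffices for every argument. Where needed, $G$ is replaced by a Borel subset of equal probability.

### A.1 Proof of lemma 1

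*Inequality (3).* This is trivial in the bounded case, so consider the sub-Gaussian case. By the lemma of Berbee (1979), a random element has a copy, on an enlarged space, that is independent of a second element and differs from the first with probability equal to their $\beta$ coefficient.

Apply this successively to the full observations within each residue class modulo $q$. We obtain copies that are i.i.d. within each class, each differing from its original with probability at most $n^{-4}$. Let $\Omega_0$ be the event that none differs.

Let $V_i^*$ denote the copies. For a unit vector $u$ and a nonempty set $I$ within one class, Markov's inequality gives

$$\Pr\Big(\sum_{i\in I}(V_i^{*T}u)^2>K^2(|I|\log2+y)\Big)\le e^{-y}.$$

Take $y=5|I|\ell+3(r+1)+t$. Sum over all $I$ and over a $1/4$-net of the sphere with at most $9^{r+1}$ points. The total probability is at most $2n^{-4}e^{-t}$. The norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on this net. Adding the $q$ classes, we get on the remaining part of $\Omega_0$

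$$\lambda_{\max}\Big(\sum_{i\in I}V_iV_i^T\Big)\le C\ell(|I|+r+t)\quad\text{for all }I\subset\{1,\dots,n\}.$$

For large $C_B$, this gives $\sum_{i\in I}(V_i^Tu)^2\le B^2|I|/2+Cn\mu$ on $\mathcal U$. Choosing $I=\{i:|V_i^Tu|>B\}$ proves (3).

*Inequality (4).* For each of the finitely many forms of $g$, take an $n^{-5}$-net of the parameters $(\Delta,\Delta',u)$ with at most $e^{Cr\ell}$ points.

Moving at most $n^{-5}$ from a net point $g_0$ changes $\zeta$ by at most $Cb_gn^{-5}\|V\|$. It changes $w$ only if $\varepsilon-X^T\Delta$ or $\varepsilon-X^T\Delta'$ lies within $n^{-5}\|V\|$ of $\{0,\pm\eta\}$. Since $f\le K$ and $P\|V\|\le C\sqrt n$, there is a function $0\le\bar g\le Cb_g$ with $P\bar g\le Cb_gn^{-4}$ that dominates all these differences $|g-g_0|$.

Apply (1) and the first bound in (2) to every $g_0$ and $\bar g$, with $x=C\ell(r+t)$. All of them satisfy (4), except with probability $n^{-4}e^{-t}$. The claim follows from

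$$|(P_n-P)g|\le|(P_n-P)g_0|+|(P_n-P)\bar g|+2P\bar g,\qquad\|g_0\|_2\le\|g\|_2+Cb_gn^{-2}.\qquad∎$$

### A.2 Proof of lemma 2

For real $x,y$, both $|x-[x]|$ and $|xy-[x][y]|$ are at most $x^21(|x|>B)+y^21(|y|>B)$. On $G$, inserting or removing truncation therefore costs $O(\mu)$ under both $P_n$ and $P$.

Conditioning on $V$ and using assumption 3.3 gives, for $\|\Delta\|,\|\Delta'\|\le1$ and $u\in\mathcal U$,

$$Pg_{\Delta,u}=-P\{f_0(V^Tu)X^T\Delta\}+O(B\|\Delta\|^2+1/n),\tag{5}$$

$$P(g_{\Delta,u}-g_{\Delta',u})^2\le KQ_u(\Delta-\Delta'),\qquad Q_u(\Delta):=P\{(V^Tu)^2|X^T\Delta|\}.\tag{6}$$

*Quantile regression.* For every unit vector $a$, (4) and (5) give

$$-P_n\psi(\varepsilon-hX^Ta)X^Ta\ge h/K-CBh^2-C\sqrt\mu,$$

where $C$ does not depend on $C_0$. The right side is positive if $C_0$ is large and $B\sqrt\mu$ is small. The left side is a subgradient at $s=h$ of the convex function $s\mapsto P_n\rho_\tau(\varepsilon-sX^Ta)$. Hence every minimizer satisfies $\|\hat\Delta\|\le h$.

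The optimality condition gives

$$|P_n\psi(\varepsilon-X^T\hat\Delta)X^Ta|\le P_n1(\varepsilon=X^T\hat\Delta)|X^Ta|\le CB\mu .$$

The last step is (4) with $s=0$, for which $Pg=Pg^2=0$.

*Least squares.* By (4), for every unit vector $a$,

$$P_n(X^Ta)^2\ge P[X^Ta]^2-C(B\sqrt\mu+B^2\mu)\ge1/(2K).$$

For $g=[e][X^Ta]$, both cases give $Pg^2\le C$ and $b_g\mu\le C\sqrt\mu$. Thus $\|P_neX\|\le C\sqrt\mu$. It follows that $\|\hat\theta-\theta^0\|\le C\sqrt\mu$ and

$$\hat\sigma^2=P_ne^2-(P_neX)^T(P_nXX^T)^{-1}(P_neX)=P_n[e]^2+O(\mu).$$

*The numerator.* We have $\phi=P\psi(\varepsilon)U$ and

$$\hat\phi=P_n\psi(\varepsilon-X^T\hat\Delta)U+P_n\psi(\varepsilon-X^T\hat\Delta)X^T(\theta^*-\hat\theta).$$

The last term is $O(B\mu)$. Truncating $U$ gives the stated expansion. ∎

### A.3 Proof of lemma 3

Let $m=\sup_{\|a\|=1}\|a^T\hat\Delta\,1_G\|_t$, which is finite by lemma 2. Since $\|X\|\le B$, Minkowski's integral inequality gives, for each fixed $u\in\mathcal U$,

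$$\|Q_u(\hat\Delta)1_G\|_t\le m\,P\{(V^Tu)^2\|X\|\}\le CBm.\tag{7}$$

Fix a unit vector $a$ and choose $u\in\mathcal U$ with $V^Tu=X^TJ^{-1}a$. By (5), $Pg_{\Delta,u}=-a^T\Delta+O(B\mu)$ for $\|\Delta\|\le h$. Combining this with (4), (6) and the score bound of lemma 2, we get on $G$

$$|a^T\hat\Delta|\le|P_n\psi(\varepsilon)V^Tu|+C\sqrt{\mu Q_u(\hat\Delta)}+CB\mu .$$

The function $\psi(\varepsilon)V^Tu$ has mean zero and bounded variance, and is bounded by $B$. Integrating (1), with the last bound in (2), shows that its average has $L^t$ norm at most $C\delta$.

Take $L^t$ norms, use Jensen's inequality and (7), and then take the supremum over $a$. This yields $m\le C\delta+C\sqrt{B\mu m}$. Since $B\mu\le\delta$, we conclude that $m\le C\delta$.

For $u=u_*$, the linear term in (5) vanishes. Hence $|R_n|\le C\sqrt{\mu Q_{u_*}(\hat\Delta)}+CB\mu$ on $G$, and (7) gives $\|R_n1_G\|_t\le C\delta$. Markov's inequality at order $t$ completes the proof. ∎

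### A.4 Proof of lemma 4

By scaling, assume $b=1$. Put $\bar\omega=P\omega$ and $s^2=\ell^2\bar\omega+n^{-2}$, and fix a point $z_*$ with $\omega(z_*)\le\bar\omega$. Call a function of some of the coordinates *Lipschitz* if it satisfies the hypothesis of the lemma. A Lipschitz function of $m$ coordinates has oscillation at most $2m$.

*Step 1: variance.* Let $H$ be a Lipschitz function of $Z_1,\dots,Z_m$, with $m\le n$, and let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. Obtain $H_i$ by setting those of the coordinates $i,\dots,i+q-1$ that are present to $z_*$. Then $\|H-H_i\|_2\le2q\sqrt{\bar\omega}$.

Let $\bar H_i$ be $H_i$ integrated over the marginal law of $(Z_k)_{k\ge i+q}$. It is $\mathcal F_{i-1}$-measurable. With $A_i=E(H_i\mid\mathcal F_i)-\bar H_i$,

$$EA_i^2=E\{A_i(H_i-\bar H_i)\}\le8n^2\beta(q).$$

Indeed, the integrand is bounded by $4n^2$, and it has mean zero when $(Z_k)_{k\le i}$ and $(Z_k)_{k\ge i+q}$ are made independent. Conditional expectation is an $L^2$ projection, so

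$$\|E(H\mid\mathcal F_i)-E(H\mid\mathcal F_{i-1})\|_2\le\|E(H\mid\mathcal F_i)-\bar H_i\|_2\le Cs .$$

Summing the squares gives $\mathrm{var}(H)\le Cms^2$.

*Step 2: a Cantor set.* Let $0<\lambda\le c_1/\ell$, with $c_1$ small. Start from $\{1,\dots,n\}$. From any interval of length $m>1/\lambda$, delete $\lceil3(\lambda m+\ell)/c_0\rceil$ central indices. This leaves two nonempty intervals, each of length at most $m/2$. Continue until all lengths are at most $1/\lambda$.

There are at most $C\ell$ generations and at most $2\lambda n$ splits. The deleted set $\Gamma$ therefore satisfies $|\Gamma|\le C\lambda n\ell$.

For an interval $T$ of the construction, let $\Lambda(T)$ be the supremum of $\log Ee^{\lambda(H-EH)}$ over Lipschitz functions of $(Z_i)_{i\in T\setminus\Gamma}$. If $T$ is not split, then $\lambda|H-EH|\le2$. Since $e^x\le1+x+2x^2$ on $[-2,2]$, step 1 gives $\Lambda(T)\le C\lambda^2s^2|T|$.

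Suppose $T$ has length $m$ and is split into $T_1,T_2$. Let $E^*$ denote expectation when these two parts are made independent. Sections and partial averages of a Lipschitz function are Lipschitz. Conditioning on one part therefore gives

$$E^*e^{\lambda(H-E^*H)}\le e^{\Lambda(T_1)+\Lambda(T_2)}.$$

The two laws differ by at most $n^{-3}e^{-3\lambda m}$ in total variation. Since $|H-E^*H|\le2m$, replacing the outer $E^*$ by $E$ adds at most $n^{-3}$. Also $|EH-E^*H|\le2n^{-2}$. As $\Lambda\ge0$, we obtain $\Lambda(T)\le\Lambda(T_1)+\Lambda(T_2)+3n^{-2}$. Summing over the construction,

$$\Lambda(\{1,\dots,n\})\le C\lambda^2s^2n+1 .$$

*Step 3: the deleted coordinates.* Let $F^\circ$ be $F$ with the coordinates in $\Gamma$ set to $z_*$. Apply step 2 to $\pm F^\circ$. Outside an event of probability $2e^{-t}$,

$$|F^\circ-EF^\circ|\le C\lambda s^2n+2t/\lambda .$$

Moreover, $|F-F^\circ|\le\sum_{i\in\Gamma}\{\omega(Z_i)+\bar\omega\}$. This sum has mean $2\bar\omega|\Gamma|\le C\lambda s^2n$. By (1) and (2), it exceeds its mean by at most $C(s\sqrt{nt}+\ell^2t)$, outside an event of probability $2e^{-t}$.

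Choosing $\lambda=\min\{c_1/\ell,\sqrt{t/(ns^2)}\}$ gives $|F-EF|\le C(s\sqrt{nt}+\ell^2t)$, which is the claim. ∎

### A.5 Proof of lemma 5

Write $g_\Delta=g_{\Delta,u_*}$ and $\mathcal D=\{\|\Delta\|\le h\}$. Recall that $\mu\le\ell^{-3}$. Sub-Gaussianity gives $Q_{u_*}(\Delta)\le C\|\Delta\|$. By (4)–(6), for $\Delta,\Delta'\in\mathcal D$,

$$|Pg_\Delta|\le CB\mu,\qquad|P_n(g_\Delta-g_{\Delta'})|\le C\big(\sqrt{\mu\|\Delta-\Delta'\|}+B\mu\big)\quad\text{on }G.\tag{8}$$

*Step 1: a strongly convex proxy.* Let $\rho^\eta(s)=(2\eta)^{-1}\int_{-\eta}^\eta\rho_\tau(s+y)\,dy$. Its derivative differs from $\psi$ by at most $1(|s|\le\eta)$. Its second derivative is $(2\eta)^{-1}1(|s|\le\eta)$ almost everywhere. For any path $z$, let $L_z(\Delta)=P_n\rho^\eta(\varepsilon-X^T\Delta)$, and let $\tilde\Delta(z)$ be its minimizer over $\mathcal D$ of smallest norm.

For $\Delta\in\mathcal D$ and a unit vector $a$, put $w=1(|\varepsilon-X^T\Delta|\le\eta)$. Assumption 3.3 gives

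$$Pw[X^Ta]^2\ge2\eta\{1/K-C(n^{-2}+\eta+h)\},\qquad Pw|X^Ta|^k\le C\eta\quad(k\le4).$$

Since $\sqrt{\mu\eta}+B^2\mu\le C\eta/\ell$, inequalities (3) and (4) imply, on $G$,

$$P_nw(X^Ta)^2\ge c\eta,\qquad P_nw|X^Ta|\le C\eta.\tag{9}$$

Thus $L_z$ is strongly convex on $\mathcal D$, with a constant modulus, for every $z\in G$.

Suppose $L'-L_z$ is $\lambda$-Lipschitz on $\mathcal D$ in the Euclidean norm, and $\Delta'$ minimizes $L'$ over $\mathcal D$. Then

$$c\|\Delta'-\tilde\Delta(z)\|^2\le L_z(\Delta')-L_z(\tilde\Delta(z))\le\lambda\|\Delta'-\tilde\Delta(z)\|,$$

and hence

$$\|\Delta'-\tilde\Delta(z)\|\le C\lambda.\tag{10}$$

By (9), this applies to the unsmoothed loss with $\lambda=C\eta$. Define $F(z)=\sum_ig_{\tilde\Delta(z)}(z_i)$. Then (8) gives

$$|R_n-F/n|\le C\ell\mu\quad\text{on }G.\tag{11}$$

*Step 2: concentration.* Let $z,z'\in G$ differ exactly on $I$, and write $\Delta=\tilde\Delta(z)$, $\Delta'=\tilde\Delta(z')$. By (3), $L_z-L_{z'}$ has Lipschitz constant at most $2B|I|/n+C\mu$. By (10), $\|\Delta-\Delta'\|\le C(B|I|/n+\mu)$. Decompose

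$$F(z)-F(z')=\sum_{i=1}^n\{g_\Delta(z_i)-g_{\Delta'}(z_i)\}+\sum_{i\in I}\{g_{\Delta'}(z_i)-g_{\Delta'}(z_i')\}.$$

By (8), the absolute value of the first sum is at most

$$C\big(\sqrt{|I|\,nB\mu}+nB\mu\big)\le C\big(\ell^{-5/2}|I|+n\ell^3\mu\big).$$

For the second sum, use

$$|g_{\Delta'}|\le|[U]|\,1(|\varepsilon|\le Bh)+B\,1(|X^T\Delta'/h|>B).$$

By (3), the last term sums to at most $Cn\mu$ along either path. Set

$$\omega=\ell^{-5/2}+|[U]|\,1(|\varepsilon|\le Bh).$$

We have shown that $|F(z)-F(z')|\le C_1d_\omega(z,z')+Cn\ell^3\mu$ on $G$. For all paths $z$, define

$$\tilde F(z)=\inf_{z'\in G}\{F(z')+C_1d_\omega(z,z')\}.$$

Because $d_\omega$ is a metric, $\tilde F/C_1$ satisfies the hypothesis of lemma 4. On $G$, we have $|\tilde F-F|\le Cn\ell^3\mu$. Both functions are bounded by $CBn$, and $\Pr(G^c)\le2n^{-3}$. Hence $|E\tilde F-EF|\le Cn\ell^3\mu$ as well.

Now $\omega\le2B$ and $BP\omega\le C(\ell^{-2}+\ell\sqrt\mu)$. By lemma 4, on $G$ and outside an event of probability $4e^{-t}$,

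$$\frac{|F-EF|}{n}\le C\sqrt{(1+\ell^3\sqrt\mu)\,t/n}+C\ell^3\mu\le C\big(\sqrt{t/n}+\ell^3\mu\big).\tag{12}$$

The last step uses $\sqrt{1+x}\le1+x$ and $t/n\le\mu$.

*Step 3: the mean.* Define $\tilde\Delta_i$ in the same way as $\tilde\Delta$, but omit from the loss all terms $k$ with $|k-i|<q$. On $G$, (3) gives $\max_k\|V_k\|^2\le B^2+Cn\mu\le Cn\mu$. By (10), $\|\tilde\Delta_i-\tilde\Delta\|\le Cq\sqrt{n\mu}/n$. Therefore $|X_{i,S}^T(\tilde\Delta_i-\tilde\Delta)|\le C\ell\mu$, and

$$|g_{\tilde\Delta}(Z_i)-g_{\tilde\Delta_i}(Z_i)|\le|[U_i]|\,1(|\varepsilon_i-X_{i,S}^T\tilde\Delta_i|\le C\ell\mu)\quad\text{on }G.$$

If $Z_i$ and $\tilde\Delta_i$ were independent, the right side would have mean at most $C\ell\mu$, and (8) would give $|Eg_{\tilde\Delta_i}(Z_i)|\le CB\mu$.

The retained past, $Z_i$ and the retained future have a joint law within $2\beta(q)$ of the product of their three laws. The retained past and future have a joint law within $\beta(q)$ of their product law. So the law of $(Z_i,\tilde\Delta_i)$ is within $3\beta(q)$ of independence. Consequently,

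$$|EF|/n\le C\ell\mu+CB\{\beta(q)+\Pr(G^c)\}\le C\ell\mu .$$

Together with (11) and (12), this proves the lemma. ∎

### A.6 Proof of theorem 4

We use Fano's inequality in the following form. If $N\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log N$ from a common law, then any rule for identifying the law errs with probability at least $1/2$ under one of them. If their QPC vectors are $d$-separated in the maximum norm, it follows that $d/3$ is unattainable.

Below, $\nu$ is independent standard normal noise with distribution function $\Phi$, and $\mathbf 1$ is a vector of ones.

*Part (a).* The predictors are $W$ and $N$ blocks $X^{(k)}\in\mathbb R^r$. Pair $k$ adjusts $W$ for $X^{(k)}$. Let $m=\lfloor\log r\rfloor$ and $\vartheta^2=rm\log N/(4n)\le1$. Law $k_0$ uses two kinds of draws.

- *Ordinary draw.* The variables $W,\xi_1,\dots,\xi_r$ are independent random signs, and every block equals $\xi$. Put $T=r^{-1/2}\sum_l\xi_l$. Then $Y=\varsigma\nu$, where $\varsigma=1$ if $WT>0$ and $\varsigma=2$ otherwise.
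- *Special draw.* Here $W=0$, $X^{(k)}=s_k\mathbf 1$ with independent random signs $s_k$, and $Y=\vartheta s_{k_0}+\nu$.

At each date, generate independently one draw of each kind, and flag the date with probability $1/(rm)$. Observation $i$ is the special draw of the latest flagged date in $\{i-m+1,\dots,i\}$. If there is no such date, it is the ordinary draw of date $i$. An observation is special with probability $\alpha\in[1/(2r),1/r]$.

The process is stationary, and $\beta(k)=0$ for $k\ge m$. Resampling everything generated up to date $0$ alters the later observations with probability at most $2/r$. Thus $\beta(k)\le2/r\le e^{-k}$ for $1\le k<m$. For each block,

$$EW^2=1-\alpha,\qquad EWX=0,\qquad EXX^T=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^T.$$

So $\theta^0=0$, and assumptions 3.1, 3.2 and 3.4 hold.

For pairs $k\ne k_0$, both $\pi^0$ and the QPC vanish. For pair $k_0$, symmetry and strict convexity give $\pi^0=x\mathbf 1/\sqrt r$, where

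$$(1-\alpha)E\big[T\{\Phi(xT/\varsigma)-\tfrac12\}\big]=\alpha\sqrt r\,\{\Phi(\vartheta-x\sqrt r)-\tfrac12\}.$$

Comparing signs shows that $0<x<\vartheta/\sqrt r$. The left side is then at most $x$, and the right side is at least $c(\vartheta/\sqrt r-x)$. Hence $x\ge c\vartheta/\sqrt r$.

For every pair, $|X^T\pi^0|\le1$, and $Y$ given $V$ is a mixture of normals with means in $[-1,1]$ and standard deviations $1$ or $2$. This verifies assumption 3.3. For pair $k_0$, since $x|T|\le1$ and $E|T|\ge c$,

$$|\phi|=\tfrac12(1-\alpha)E\{\Phi(x|T|)-\Phi(x|T|/2)\}\ge cx\ge c\sqrt{\log r\log N/n}.$$

Finally, reveal all flags, all ordinary draws and the flagged special draws. At most $2n$ dates affect the sample, and each flagged date contributes $\vartheta^2/2$ to the divergence from the law with $\vartheta=0$. The divergence is therefore at most $n\vartheta^2/(rm)=\frac14\log N$, and Fano's inequality applies.

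*Part (b).* Use i.i.d. observations. Let $W,\xi_2,\dots,\xi_p$ be independent standard normal variables. The first predictor is $W$, and predictor $k\ge2$ is $W/\sqrt r+\xi_k$. Put $\bar\xi_S=r^{-1/2}\sum_{k\in S}\xi_k$.

Take $N$ subsets of $\{2,\dots,p\}$ of size $r$ whose pairwise intersections have size at most $r/2$. For each such set $S_0$, let $Y=\vartheta\bar\xi_{S_0}+\nu$ with $\vartheta^2=\log N/(2n)$. The divergence from the law with $\vartheta=0$ is $\frac14\log N$.

Any $r+1$ predictors have Gram eigenvalues in $[1/3,3]$. For every pair, $\varepsilon$ is normal and independent of $X_S$. Its variance and its conditional variance given $V$ both lie in $[1,2]$. The assumptions follow.

For a pair $(1,S)$ with $|S|=r$, we have $e=(W-\bar\xi_S)/2$. By joint normality, the QPC is a fixed multiple of the correlation between $\varepsilon$ and $e$. So, for an absolute constant $c_*$,

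$$|\mathrm{qpc}(1,S)|=\frac{c_*\vartheta\,|S\cap S_0|}{r\sqrt{\mathrm{var}(\varepsilon)}} .$$

This is at least $c_*\vartheta/\sqrt2$ at $S=S_0$, and at most $c_*\vartheta/2$ at the other chosen sets. Fano's inequality applies.

Disjoint sets give the first claim. For the second, a given set meets at most a fraction $2^r\{r/(p-1)\}^{r/2}$ of all $r$-sets in more than $r/2$ points. Greedy selection therefore supplies $N=\lceil\{(p-1)/(4r)\}^{r/2}\rceil$ sets.

*Part (c).* Use i.i.d. observations. Let $W$ be a random sign, $X=\sqrt2\,1(W=1)\xi$ with an independent $\xi\sim N(0,I_r)$, and $Y=\nu$. The assumptions hold, the population QPC is zero, and $\hat\sigma\le1$.

Condition on the signs $W_i$, and suppose that $n_1\ge n/4$ of them equal $1$. Almost surely, these $n_1$ observations are in general position and no edge of the loss has zero slope. The median regression then has a unique solution, which fits exactly a set $H$ of $r$ observations, all with $W_i=1$. Since $\psi(s)+\psi(-s)=1(s=0)$,

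$$\hat\phi(Y)+\hat\phi(-Y)=\frac1n\sum_{i\in H}\{1-(\Pi\mathbf 1)_i\},\tag{13}$$

where $\Pi$ is the least squares hat matrix of the $n_1$ observations.

Multiplying each observation's $(X,Y)$ by an independent random sign preserves the law of the data, the set $H$ and the diagonal of $\Pi$. Averaging over these signs gives

$$E\sum_{i\in H}(\Pi\mathbf 1)_i^2=E\sum_{i\in H}\Pi_{ii}\le\Big(r\sum_iE\Pi_{ii}^2\Big)^{1/2}\le r\sqrt{3r/n_1},$$

because $\Pi_{ii}\sim\mathrm{Beta}(r/2,(n_1-r)/2)$.

For small $r/n$, Markov's inequality shows that $n_1\ge n/4$ and $\sum_{i\in H}(\Pi\mathbf 1)_i^2\le r/4$ hold together with probability at least $1/2$. On that event, (13) is at least $r/(2n)$ by the Cauchy–Schwarz inequality. The two terms on its left have the same law, so $\Pr(\hat\phi\ge r/(4n))\ge1/4$. Since $|\widehat{\mathrm{qpc}}|\ge2|\hat\phi|$, the claim follows. ∎
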